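# Optimal rates and sharp overfitting thresholds for adaptive spectral shrinkage in factor models

Claude

*Autonomous unpublished manuscript*

## Abstract

Overfitted factor models replace the unknown number of factors $k$ by an upper bound $H$ and shrink the redundant components. For the `EigenBayes` procedure, Mauri and Dunson (2026) proved posterior contraction at the relative spectral rate $\sqrt{\log n/n}$. They assume $H=\mathcal O(n^{2/5})$, pervasive factors, spherical noise and a dimension $p$ proportional to the sample size $n$. We obtain the minimax rate $n^{-1/2}$ simultaneously for every $k\le H<\min(n,p)$. This follows from a finite-sample bound that also covers correlated noise, weak factors, growing $k$ and general aspect ratios. We then determine exactly when overfitting starts to matter. For pervasive factors and heteroscedastic noise with a regular spectral edge, we derive the Kullback–Leibler loss with explicit constants for all $H=o(n)$. The point estimator matches its known-rank loss if and only if $H=o(n^{7/10})$, and posterior draws do so if and only if $H=o(n^{4/7})$. The entrywise central limit and Bernstein–von Mises theorems hold if and only if $H=o(n^{7/10})$. A change to one hyperparameter removes both thresholds.

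## 1 Introduction

Factor analysis describes the dependence among $p$ variables through $k$ latent ones:
$$
y_i=\Lambda\eta_i+\epsilon_i,\qquad \eta_i\sim N_k(0,I_k),\qquad \epsilon_i\sim N_p(0,\Sigma),\qquad (i=1,\dots,n),\tag{1}
$$
with all factors and errors independent. The covariance of $y_i$ is $\Theta=L+\Sigma$, where $L=\Lambda\Lambda^\top$. Since $k$ is hard to estimate, one often fits $H\ge k$ components. It is then important to know how generous $H$ can be.

On the frequentist side, Moon and Weidner (2015) studied panel regression with too many factors, and Barigozzi and Cho (2020) modified principal components to retain consistency under overestimation. Liao et al. (2026) used local laws from random matrix theory to analyse the extra principal components. They allow weak factors and correlated noise, but keep the working dimension fixed.

On the Bayesian side, overfitting is usually handled by increasing shrinkage priors and Gibbs sampling (Bhattacharya and Dunson, 2011). Chattopadhyay et al. (2024) avoid Markov chains by estimating the factors spectrally and solving $p$ conjugate regressions. Their theory allows heteroscedastic noise and very large $p$, with pervasive factors and the correct rank.

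The closest work is Mauri and Dunson (2026), whose `EigenBayes` procedure adds empirical Bayes shrinkage to this construction. Their Theorem 1 gives the relative spectral rate $\sqrt{\log n/n}$ when $H=\mathcal O(n^{2/5})$, $p\asymp n$, the noise is spherical, the factors are pervasive, and every variable has a non-vanishing loading. Their entrywise limit theorems have the same hypotheses. These exclude their own default $H=\lfloor\sqrt p\rfloor$ and the heteroscedastic designs of their simulations.

We analyse the same procedure. Theorem 1 below removes the logarithm and the growth restriction on $H$, and holds for a much larger class of covariances. For fixed $k$ it is minimax optimal, including for weak factors close to the limit of consistent estimation. Overfitting therefore does not affect the spectral rate. It does affect the predictive loss and the entrywise limit laws, and Theorems 2 and 3 compute these effects exactly. To our knowledge, they give the first necessary and sufficient conditions on $H$ for a procedure of this kind.

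## 2 Method

### 2.1 Notation

We write $\|A\|$ and $\|A\|_F$ for the spectral and Frobenius norms, $s_l(A)$ for the singular values, $a^{(l)}$ for the $l$-th column, and $A_I$ for the submatrix with columns in $I$. The data matrix is $Y=M\Lambda^\top+E\in\mathbb R^{n\times p}$, and $Y_{-j}$ is $Y$ without its $j$-th column. The Kullback–Leibler divergence between centred Gaussian laws is
$$
\mathrm{KL}(\Theta_0,\Theta)=\tfrac12\{\operatorname{tr}(\Theta^{-1}\Theta_0)-p-\log\det(\Theta^{-1}\Theta_0)\}.
$$
The symbols $o_{pr}$ and $\mathcal O_{pr}$ refer to the joint law of the data and a draw from the posterior $\Pi$. Thus $X_n=o_{pr}(1)$ means that $\mathbb E\{\Pi(|X_n|>\epsilon)\}\to0$ for every $\epsilon>0$.

### 2.2 General methodology

We recall the procedure of Mauri and Dunson (2026). Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $S=Y^\top Y/n$, and let $u_l$ and $v_l=(v_{jl})_j$ be the left and right singular vectors of $Y$. The principal component loadings form the matrix $Z$ with entries
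$$
z_{jl}=\sqrt{\mu_l}\,v_{jl}=u_l^\top y^{(j)}/\sqrt n .
$$
Each $y^{(j)}$ is regressed on $\sqrt n\,(u_1,\dots,u_H)$. The coefficients have independent $N(0,\tilde\sigma_j^2\tau_j^2\psi_l^2)$ priors, and $\tilde\sigma_j^2\sim IG(\nu/2,\nu s^2/2)$. With $b_{jl}=n\tau_j^2\psi_l^2/(1+n\tau_j^2\psi_l^2)$, the point estimates are
$$
\hat\lambda_{jl}=b_{jl}z_{jl},\qquad
\delta_j^2=\frac{\nu s^2+n\{S_{jj}-\sum_{l\le H}(2b_{jl}-b_{jl}^2)z_{jl}^2\}}{\nu+n-2}.\tag{2}
$$
Put $\hat L=\hat\Lambda\hat\Lambda^\top$, $\hat\Sigma=\operatorname{diag}(\delta_j^2)$ and $\hat\Theta=\hat L+\hat\Sigma$. A posterior draw with inflation factor $\rho\ge1$ is
$$
\tilde\sigma_j^2=\delta_j^2\,\frac{\nu+n-2}{Q_j},\qquad
\tilde\Lambda=\hat\Lambda+W,\qquad
w_{jl}=\rho\,\tilde\sigma_j\sqrt{b_{jl}/n}\;\zeta_{jl},\tag{3}
$$
where $Q_j\sim\chi^2_{\nu+n}$ and $\zeta_{jl}\sim N(0,1)$ are independent of each other and of the data. The matrices $\tilde L,\tilde\Sigma,\tilde\Theta$ are defined in the same way.

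### 2.3 Hyperparameter selection

Define
$$
g_l=\mu_l-\mu_{H+1},\quad G=\sum_{l\le H}g_l,\quad a_j=\sum_{l\le H}g_lv_{jl}^2,\quad
\hat\sigma_j^2=c_\sigma\vee\frac{n}{n-H}\sum_{l>H}z_{jl}^2 .
$$
`EigenBayes` takes
$$
\psi_l^2=Hg_l/G,\qquad \tau_j^2=a_j/(H\hat\sigma_j^2),\tag{4}
$$
so that
$$
b_{jl}=\frac{\alpha_jg_l}{1+\alpha_jg_l},\qquad \alpha_j=\frac{na_j}{G\hat\sigma_j^2}.\tag{5}
$$
The positive numbers $\nu,s,\rho,c_\sigma$ are fixed. We take all $g_l$ and $a_j$ to be positive, which holds almost surely under (1).

## 3 Theoretical Support

A subscript $0$ marks true parameters. The spectral norm results need only the first assumption.

**Assumption 1.** The data follow (1), with $n\ge3$ and $\log p\le n$. For constants $c_0,C_0>0$, the eigenvalues of $\Sigma_0$ lie in $[c_0,C_0]$, and $\max_j\theta_{0jj}\le C_0$.

Here $\Sigma_0$ need not be diagonal, $k$ may grow, and the rows and singular values of $\Lambda_0$ may be arbitrarily small. The exact asymptotics use three further conditions.

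**Assumption 2.** As $n\to\infty$, $p/n\to c_*\in(0,\infty)$, and $H\ge k$ is a deterministic sequence.

**Assumption 3.** The rank $k$ is fixed, $s_k(\Lambda_0)^2\ge c_0p$, $\min_j\|\lambda_{0j}\|^2\ge c_0$, and $\Sigma_0=\operatorname{diag}(\sigma_{0j}^2)$.

**Assumption 4.** Let $\xi\in(0,1/\max_j\sigma_{0j}^2)$ solve $\sum_jh_j^2=n$, where $h_j=\xi\sigma_{0j}^2/(1-\xi\sigma_{0j}^2)$. Then $\limsup_n\xi\max_j\sigma_{0j}^2<1$.

Assumption 4 is the regular edge condition of El Karoui (2007). It holds for spherical noise, so the hypotheses of Mauri and Dunson (2026) imply all four assumptions. It also holds almost surely for the independent $\mathrm{Unif}(1,5)$ variances of their simulations. Indeed, with $(1-\epsilon)/5$ in place of $\xi$, the limit of $n^{-1}\sum_jh_j^2$ exceeds one for small $\epsilon$.

We begin with an inequality that involves no sampling model.

**Proposition 1.** *For any data matrix, any $H<n\wedge p$ and any positive $\bar\mu\ge\mu_{H+1}$,*
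$$
\|\hat L-S\|\le 8\Big[\frac{\operatorname{tr}(S)\{\operatorname{tr}(S)+c_\sigma p\}}{n}\Big]^{1/2}+C\bar\mu\,\{\log\log(16+2n\bar\mu/c_\sigma)\}^2,
$$
*where $C$ is universal.*

The main theorem sharpens the first term by replacing the total variance with the signal variance. Let $T_H=\operatorname{tr}(L_0)$ if $H\le n/2$, and $T_H=p$ otherwise. Put
$$
\kappa=\log\log(16+n+p),\qquad
\varepsilon_H=\sqrt{\frac{pT_H}{n}}+\Big(1+\frac pn\Big)\big(\sqrt k+\kappa^2\big).
$$

**Theorem 1.** *Suppose Assumption 1 holds. There is a constant $C$, depending only on $c_0,C_0,\nu,s,\rho,c_\sigma$, such that for every $t\ge1$, with probability at least $1-C(t^{-2}+e^{-n})$, simultaneously for all $k\le H<n\wedge p$,*
$$
\|\hat L-L_0\|\vee\|\hat\Theta-\Theta_0\|\le Ct\varepsilon_H,
$$
$$
\Pi\big(\|\tilde L-L_0\|\vee\|\tilde\Theta-\Theta_0\|>Ct\varepsilon_H\big)\le C(t^{-2}+e^{-n}).
$$

Since the bound is simultaneous, it applies to any data-dependent choice of $H$ in this range.

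**Corollary 1.** *Suppose Assumption 1 holds and $k$ is fixed. The relative spectral errors of $\hat L,\hat\Theta,\tilde L,\tilde\Theta$ have the following orders.*

*(a) If $\|L_0\|\asymp p$ and $p\gtrsim\sqrt n(\log\log n)^2$, they are $\mathcal O_{pr}(n^{-1/2})$ for any $k\le H<n\wedge p$.*

*(b) If $\|L_0\|\gtrsim(p/n+n/p)\kappa^4$, they are $\mathcal O_{pr}[\{p/(n\|L_0\|)\}^{1/2}]$ for any $k\le H\le n/2$ with $H<p$.*

Part (a) contains Theorem 1 of Mauri and Dunson (2026). Both rates are minimax optimal by the following standard lower bounds; compare Cai et al. (2015).

**Proposition 2.** *Consider any estimator of $L_0$ or $\Theta_0$.*

*(a) For any $(L_0,\Sigma_0)$, its spectral error is at least $\|L_0\|/(2\sqrt n)$, with probability at least $e^{-k/4}/4$, under one of $(L_0,\Sigma_0)$ and $((1+n^{-1/2})L_0,\Sigma_0)$.*

*(b) Let $p\ge16$ and $0<\vartheta\le p$. There is a rank-one $L_0$ with $\|L_0\|=\vartheta$, $\Sigma_0=I_p$ and $\max_j\theta_{0jj}\le4$, under which the error is at least $c\min\{\vartheta,\sqrt{p\vartheta/n}\}$ with probability at least $c$. The constant $c>0$ is universal.*

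**Remark 1.** For $p\gtrsim n$, relative consistency is impossible when $\|L_0\|\lesssim p/n$. Corollary 1(b) gives the optimal rate down to a factor $\kappa^4$ above this boundary.

The sample covariance also attains these rates, so the spectral norm cannot show what shrinkage gains. The Kullback–Leibler loss, which is the expected deficit in held-out log-likelihood, can. Define
$$
\mu_+=\frac1\xi\Big(1+\frac1n\sum_jh_j\Big),\qquad
\gamma=\frac1\xi\Big(1+\frac1n\sum_jh_j^3\Big)^{1/3},\qquad
\Delta=\gamma\Big(\frac{3\pi H}{2n}\Big)^{2/3},
$$
$$
\alpha_{0j}=\frac{n\|\lambda_{0j}\|^2}{(\sigma_{0j}^2\vee c_\sigma)\operatorname{tr}(L_0)},\qquad
\bar\alpha=\frac1n\sum_j\alpha_{0j},\qquad
\beta_j=\frac45\alpha_{0j}(1+h_j)^2 .
$$
Here $\mu_+$ is the upper edge of the noise spectrum, and $\Delta$ is the width of the window occupied by the redundant eigenvalues. Apart from $\Delta$, these quantities are bounded away from zero and infinity.

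**Theorem 2.** *Suppose Assumptions 1–4 hold and $H=o(n)$. Then*
$$
\mathrm{KL}(\Theta_0,\hat\Theta)=\{1+o_{pr}(1)\}\Big[\frac{(k+1)p}{2n}+\frac{H^2\Delta^2}{4n^2}\sum_j\beta_j^2\Big],\tag{6}
$$
$$
\mathrm{KL}(\Theta_0,\tilde\Theta)=\{1+o_{pr}(1)\}\Big[\frac{\{(1+\rho^2)k+2\}p}{2n}+\frac{2}{35}\rho^4\bar\alpha^2H\Delta^2\Big].\tag{7}
$$
*The second terms have exact orders $(H/n^{7/10})^{10/3}$ and $(H/n^{4/7})^{7/3}$. Hence the loss of $\hat\Theta$ is asymptotically the same as for $H=k$ if and only if $H=o(n^{7/10})$. The same holds for $\tilde\Theta$ if and only if $H=o(n^{4/7})$.*

The two thresholds have different causes. The first comes from a downward bias in the residual variances. The second comes from posterior noise in the redundant loading columns.

For entrywise inference, put
$$
\mathcal S_{jj'}^2=\theta_{0jj}\theta_{0j'j'}+\theta_{0jj'}^2-\sigma_{0j}^2\sigma_{0j'}^2\mathbf 1(j\ne j'),
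$$
$$
\mathcal T_{jj'}^2=\begin{cases}\rho^2(\sigma_{0j}^2\|\lambda_{0j'}\|^2+\sigma_{0j'}^2\|\lambda_{0j}\|^2),&j\ne j',\\ 2\sigma_{0j}^4+4\rho^2\sigma_{0j}^2\|\lambda_{0j}\|^2,&j=j'.\end{cases}
$$
These are the variances that arise when the rank is known (Chattopadhyay et al., 2024).

**Theorem 3.** *Suppose Assumptions 1–4 hold and $H=o(n)$. For fixed $j,j'$,*
$$
\sqrt n(\hat\theta_{jj'}-\theta_{0jj'})=\mathcal S_{jj'}X_n-\mathbf 1(j=j')\{1+o_{pr}(1)\}\,\sigma_{0j}^2\beta_j\frac{H\Delta}{\sqrt n},\tag{8}
$$
$$
\sqrt n(\tilde\theta_{jj'}-\hat\theta_{jj'})=\mathcal T_{jj'}\tilde X_n+\mathbf 1(j=j')\{1+o_{pr}(1)\}\,\frac25\rho^2\sigma_{0j}^2\alpha_{0j}\frac{H\Delta}{\sqrt n},\tag{9}
$$
*where for $j\ne j'$ in (8) we also assume $H=o(n^{11/14})$. Here $X_n\Rightarrow N(0,1)$, and the posterior law of $\tilde X_n$ converges weakly to $N(0,1)$ in probability. Since $H\Delta/\sqrt n\asymp(H/n^{7/10})^{5/3}$, each of the two centred Gaussian limits holds for all fixed entries if and only if $H=o(n^{7/10})$.*

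**Remark 2.** The default $H=\lfloor\sqrt p\rfloor$ lies below both thresholds. If instead $n^{7/10}\ll H\ll n$, any interval centred at $\hat\theta_{jj}$ with length $\mathcal O_{pr}(n^{-1/2})$ has coverage tending to zero.

The next result shows that neither the shrinkage nor Assumption 4 can simply be dropped.

**Proposition 3.** *Suppose Assumptions 1–3 hold. For some $c>0$, the following hold with probability tending to one.*

*(a) Under Assumption 4 and $H=o(n)$, the unshrunk estimator satisfies $\mathrm{KL}(\Theta_0,Z_{1:H}Z_{1:H}^\top+\Gamma)\ge c(H-k)$ for every positive definite $\Gamma$.*

*(b) If $\Sigma_0=\operatorname{diag}(\sigma^2,1,\dots,1)$ with a fixed $\sigma^2>(1+\sqrt{c_*})^2$, and $H=k+1$, then $\hat\theta_{11}\le\theta_{011}-c$.*

Both thresholds, and the failure in part (b), come from the tuning rule (4).

**Proposition 4.** *Suppose Assumptions 1–3 hold, $H\le n/2$ and $H<p$. Replace $\psi_l^2$ in (4) by $Hg_l^2/\sum_{m\le H}g_m^2$. Then (6)–(9) hold with the terms containing $\Delta$ deleted, without Assumption 4 or any further condition on $H$.*

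## 4 Discussion

The amount of overfitting that `EigenBayes` tolerates depends on the goal. With pervasive factors and $p\asymp n$, every admissible $H$ gives the minimax spectral rate. Prediction from the point estimate and entrywise inference require $H=o(n^{7/10})$, while prediction from individual posterior draws requires $H=o(n^{4/7})$.

Some questions remain open. We have shown that Theorem 1 is optimal only for fixed $k$. The exact constants require $p\asymp n$ and pervasive factors, and the exponents may differ in other regimes. Finally, the rule in Proposition 4 shrinks a weak factor more heavily when strong factors are present, so it need not be preferable when factor strengths are unequal.

## References

Bao, Z., Pan, G. and Zhou, W. (2015). Universality for the largest eigenvalue of sample covariance matrices with general population. *Ann. Statist.* 43, 382–421.

Barigozzi, M. and Cho, H. (2020). Consistent estimation of high-dimensional factor models when the factor number is over-estimated. *Electron. J. Stat.* 14, 2892–2921.

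Bhatia, R. and Parthasarathy, K. R. (2000). Positive definite functions and operator inequalities. *Bull. London Math. Soc.* 32, 214–228.

Bhattacharya, A. and Dunson, D. B. (2011). Sparse Bayesian infinite factor models. *Biometrika* 98, 291–306.

Cai, T. T., Ma, Z. and Wu, Y. (2015). Optimal estimation and rank detection for sparse spiked covariance matrices. *Probab. Theory Related Fields* 161, 781–815.

Chattopadhyay, S., Zhang, A. R. and Dunson, D. B. (2024). Blessing of dimension in Bayesian inference on covariance matrices. arXiv:2404.03805.

El Karoui, N. (2007). Tracy–Widom limit for the largest eigenvalue of a large class of complex sample covariance matrices. *Ann. Probab.* 35, 663–714.

Liao, Y., Tong, X., Wang, W. and Xiu, D. (2026). Fixed-order PCA: theory for overestimated factor models. arXiv:2605.18448.

Mauri, L. and Dunson, D. B. (2026). Overfitted high-dimensional matrix factorizations via adaptive spectral shrinkage. arXiv:2606.19540.

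Moon, H. R. and Weidner, M. (2015). Linear regression for panel with unknown number of factors as interactive fixed effects. *Econometrica* 83, 1543–1579.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

# Supplementary material

## A Proof of the theoretical results

We use standard chi-squared tail bounds and the following fact (Vershynin, 2018, Theorem 4.4.5). If an $m_1\times m_2$ matrix $X$ has independent centred Gaussian entries with variances at most $\sigma^2$, then
$$
\|X\|\le C\sigma(\sqrt{m_1}+\sqrt{m_2}+x)\quad\text{with probability at least }1-2e^{-x^2}.\tag{S1}
$$
Under Assumptions 1–3, order symbols are understood in probability and uniformly in $j$ and $l$. In that setting we write
$$
J=\{k+1,\dots,H\},\qquad b_*=\max_{j,\;l\in J}b_{jl},\qquad t_j=\sum_{l\in J}b_{jl}z_{jl}^2,\qquad P=\sum_{l\le k}u_lu_l^\top,
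$$
with $b_*=0$ if $J$ is empty.

### A.1 Proofs of the main results

**Proof of Proposition 1.** Let $I=\{l:\mu_l>2\bar\mu\}$ and $I^c=\{1,\dots,H\}\setminus I$. For $l\in I$ we have $\mu_l\le2g_l$. With $R=Z_I-\hat\Lambda_I$,
$$
\hat L=Z_IZ_I^\top-RZ_I^\top-Z_IR^\top+RR^\top+\hat\Lambda_{I^c}\hat\Lambda_{I^c}^\top,\qquad \|Z_IZ_I^\top-S\|\le2\bar\mu .
$$
The columns of $Z$ are orthogonal, so
$$
\mathcal E^2:=\|RZ_I^\top\|_F^2=\sum_{l\in I}\mu_l\|r^{(l)}\|^2=\sum_j\mathcal E_j^2,\qquad
\mathcal E_j^2=\sum_{l\in I}\frac{\mu_l^2v_{jl}^2}{(1+\alpha_jg_l)^2}.
$$
The inequalities $(1+x)^2\ge4x$ and $(1+x)^2\ge x^2$ give
$$
\mathcal E_j^2\le\frac{a_j}{\alpha_j}=\frac{G\hat\sigma_j^2}{n},\qquad
\mathcal E_j^2\le\frac4{\alpha_j^2}\sum_{l\in I}v_{jl}^2 .\tag{S2}
$$

To bound $RR^\top$, fix $l\in I$ and let $R_{\ge l}$ consist of the columns with index $m\ge l$. Split them into blocks on which $2^{-r-1}g_l<g_m\le2^{-r}g_l$, for $r\ge0$. By Lemma 1(a), the $r$-th block has squared norm at most $8\cdot2^{-r}g_l$. Hence $\|R_{\ge l}\|^2\le16\mu_l$, and
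$$
\|RR^\top\|^2\le\|R^\top R\|_F^2\le2\sum_{l\in I}\|R_{\ge l}^\top r^{(l)}\|^2\le32\,\mathcal E^2 .
$$

Since $a_j\le G$, we have $\alpha_jg_l\le2n\bar\mu/c_\sigma$ for $l\in I^c$. Put $\bar\kappa=\log\log(16+2n\bar\mu/c_\sigma)$. Lemma 1(b) and the preceding bounds yield
$$
\|\hat\Lambda_{I^c}\|\le C\bar\kappa\sqrt{\bar\mu},\qquad \|\hat L-S\|\le8\mathcal E+C\bar\mu\bar\kappa^2 .\tag{S3}
$$
Finally, $G\le\operatorname{tr}S$. The average of the smallest $n-H$ eigenvalues of $YY^\top/n$ is at most the average of all $n$, so $\sum_j\hat\sigma_j^2\le\operatorname{tr}S+c_\sigma p$. Summing the first bound in (S2) completes the proof. ∎

**Proof of Theorem 1.** Put $\phi=1+p/n$. By (S1), chi-squared tails and $\log p\le n$, with probability at least $1-Ce^{-n}$,
$$
\|E\|^2/n\le\bar\mu:=C_1\phi,\qquad \max_jS_{jj}\le C,\qquad \|M\Lambda_0^\top\|_F^2/n\le C\operatorname{tr}L_0 .
$$
Direct calculation gives
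$$
\mathbb E\|\Lambda_0(M^\top M/n-I_k)\Lambda_0^\top\|_F^2=\frac{(\operatorname{tr}L_0)^2+\operatorname{tr}(L_0^2)}n,\qquad
\mathbb E\|\Lambda_0M^\top E/n\|_F^2=\frac{\operatorname{tr}L_0\operatorname{tr}\Sigma_0}n .
$$
Both are at most $Cp\operatorname{tr}(L_0)/n$, since $\operatorname{tr}L_0\le C_0p$. Let $D_j$ be as in Lemma 2. By Markov's inequality, outside a further event of probability $C/t^2$,
$$
\|S-L_0\|\le Ct\sqrt{p\operatorname{tr}(L_0)/n}+\bar\mu,\qquad \sum_jD_j\le t^2p .\tag{S4}
$$
None of these events depends on $H$, and we work on their intersection.

By Weyl's inequality, $\sqrt{\mu_l}\le s_l(M\Lambda_0^\top)/\sqrt n+\sqrt{\bar\mu}$. Hence $\mu_{H+1}\le\bar\mu$, and the set $I$ of the previous proof satisfies
$$
|I|\le k,\qquad \sum_{l\in I}\mu_l\le12\|M\Lambda_0^\top\|_F^2/n\le C\operatorname{tr}L_0 .\tag{S5}
$$

We claim that $\mathcal E\le Ct\varepsilon_H$. For $H>n/2$, the end of the previous proof gives $\mathcal E^2\le Cp^2/n$, as required. For $H\le n/2$, we have $\hat\sigma_j^2\le c_\sigma\vee2S_{jj}\le C$, and there are two cases.

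If $G\le2\sum_{l\in I}g_l$, then (S2) and (S5) give $\mathcal E^2\le Cp\operatorname{tr}(L_0)/n$.

Otherwise $G\le2\sum_{l\in I^c}g_l\le4\bar\mu N$, where $N=\sum_{l\le H}g_l/\mu_l$. For a row with $D_j\le c_0N/4$, Lemma 2 gives $na_j\ge c_0N/4$, and so $\alpha_j\ge c/\phi$. By the second bound in (S2), these rows contribute at most $Ck\phi^2$ to $\mathcal E^2$. For every other row, the first bound gives $\mathcal E_j^2\le C\phi N/n\le C\phi D_j/n$. By (S4), those rows contribute at most $Ct^2\phi^2$. This proves the claim.

Since $\bar\kappa\le C\kappa$, (S3) and (S4) give the bound for $\hat L$. The bound for $\hat\Theta$ follows because $\|\hat\Sigma\|+\|\Sigma_0\|\le C$.

For the posterior, $\Pi(\min_jQ_j<cn)\le e^{-n}$ for a small constant $c$. Off this event $\max_j\tilde\sigma_j^2\le C$. Conditionally on such variances, the entries of $W$ are independent centred Gaussians with variance at most $C/n$. Thus $\|W\|^2\le C\phi$ with probability at least $1-2e^{-n}$, and then (S3) gives $\|\hat\Lambda_{I^c}W_{I^c}^\top\|\le C\kappa\phi$. By (S5), the conditional mean of $\|\hat\Lambda_IW_I^\top\|_F^2$ is at most $Cp\operatorname{tr}(L_0)/n$. Markov's inequality and the identity
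$$
\tilde L-\hat L=\hat\Lambda W^\top+W\hat\Lambda^\top+WW^\top
$$
give the bound for $\tilde L$, and $\|\tilde\Sigma\|\le C$ gives that for $\tilde\Theta$. ∎

**Proof of Corollary 1.** We have $\operatorname{tr}L_0\le k\|L_0\|$, $\|\Theta_0\|\ge\|L_0\|$ and $\kappa\le C\log n$. In both cases the hypotheses therefore give $\varepsilon_H\le C\sqrt{p\|L_0\|/n}$. ∎

**Proof of Proposition 2.** (a) The second covariance, relative to the first, has at most $k$ eigenvalues different from one, all in $[1,1+n^{-1/2}]$. The divergence between the laws of the samples is thus at most $k/4$. The two-point bound applies (Tsybakov, 2009, Theorem 2.2).

(b) Let $m=\lfloor p/2\rfloor$ and $\epsilon^2=c_1\min\{1,p/(n\vartheta)\}$, with $c_1\le1/2$. The Varshamov–Gilbert lemma provides more than $2^{m/8}$ vectors $\omega\in\{\pm1\}^m$ at mutual Hamming distance at least $m/8$. Let $L_\omega=\vartheta x_\omega x_\omega^\top$, where
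$$
x_\omega=\Big(\epsilon\,\omega/\sqrt m,\ \sqrt{(1-\epsilon^2)/(p-m)}\;\mathbf 1_{p-m}\Big).
$$
The diagonal entries of $L_\omega$ are at most $3$. The angle $\varphi$ between two of these unit vectors satisfies $\epsilon^2/4\le\sin^2\varphi\le4\epsilon^2$. The spectral distance between the two matrices is $\vartheta\sin\varphi\ge\vartheta\epsilon/2$. The divergence between the samples is $n\vartheta^2\sin^2\varphi/\{2(1+\vartheta)\}\le2c_1p$. For small $c_1$, Fano's method gives the result (Tsybakov, 2009, Theorem 2.5). ∎

**Proof of Theorem 2.** By passing to subsequences, we may assume that $H<\sqrt n$ for all $n$ or that $H\ge\sqrt n$ for all $n$. In both cases Lemmas 3 and 5 give
$$
1-b_{jl}=\mathcal O(1/n)\quad(l\le k),\qquad b_*=o(1).\tag{S6}
$$

*Step 1: reduction.* This step uses only (S6) and Assumptions 1–3. Let
$$
\chi_j=\frac{\|e^{(j)}\|^2}{n\sigma_{0j}^2}-1,\qquad \chi_j'=\frac{\nu+n-2}{Q_j}-1 .
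$$
These variables are independent, centred and uniformly $o(1)$. Their variances are $\{2+o(1)\}/n$ and their fourth moments are $\mathcal O(n^{-2})$. Therefore
$$
\sum_j\chi_j^2=\frac{2p}n+o(1),\qquad \sum_j(\chi_j+\chi_j')^2=\frac{4p}n+o(1).\tag{S7}
$$
By (2), (3) and Lemma 3(c),
$$
\frac{\delta_j^2}{\sigma_{0j}^2}-1=\chi_j-\{2+o(1)\}\frac{t_j}{\sigma_{0j}^2}+r_j,\qquad \sum_jr_j^2=o(1),\qquad \tilde\sigma_j^2=\delta_j^2(1+\chi_j').\tag{S8}
$$
Also $t_j\le b_*\mu_{k+1}=o(1)$. Lemma 1(c) and (S1) give
$$
\|\hat\Lambda_J\|=\mathcal O(b_*),\qquad \|W_J\|^2=\mathcal O(b_*).\tag{S9}
$$
Hence the matrices
$$
\hat B=\Sigma_0^{-1/2}(\hat\Sigma+\hat\Lambda_J\hat\Lambda_J^\top)\Sigma_0^{-1/2}-I_p,\qquad
\tilde B=\Sigma_0^{-1/2}(\tilde\Sigma+\tilde\Lambda_J\tilde\Lambda_J^\top)\Sigma_0^{-1/2}-I_p
$$
have spectral norm $o(1)$.

By Lemma 3(b) and (S6), up to errors of Frobenius norm $o(1)$,
$$
\hat\Lambda_{1:k}=\Lambda_0K+n^{-1/2}\Sigma_0^{1/2}N_0O,\qquad
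\tilde\Lambda_{1:k}=\Lambda_0K+n^{-1/2}\Sigma_0^{1/2}(N_0O+\rho N_1),
$$
where $N_0$ and $N_1$ are independent standard Gaussian $p\times k$ matrices. For $a,b\in\{0,1\}$ we have $N_a^\top N_b/n=\mathbf 1(a=b)(p/n)I_k+o(1)$ and $\Lambda_0^\top\Sigma_0^{-1/2}N_a/\sqrt n=\mathcal O(1)$. Lemma 6 therefore applies and yields
$$
\begin{aligned}
\mathrm{KL}(\Theta_0,\hat\Theta)&=\frac{kp}{2n}+\{\tfrac14+o(1)\}\|\hat B\|_F^2+o(1),\\
\mathrm{KL}(\Theta_0,\tilde\Theta)&=\frac{(1+\rho^2)kp}{2n}+\{\tfrac14+o(1)\}\|\tilde B\|_F^2+o(1).
\end{aligned}\tag{S10}
$$

*Step 2: the case $H<\sqrt n$.* Lemma 5 gives
$$
Hb_*^2=o(1),\qquad \max_jt_j=o(n^{-1/2}).\tag{S11}
$$
The matrices $\hat\Lambda_J\hat\Lambda_J^\top$ and $\tilde\Lambda_J\tilde\Lambda_J^\top$ have rank at most $H$, so their Frobenius norms are $o(1)$ by (S9). Now (S7) and (S8) give $\|\hat B\|_F^2=2p/n+o(1)$ and $\|\tilde B\|_F^2=4p/n+o(1)$. The second terms of (6) and (7) also tend to zero, which settles this case.

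*Step 3: the point estimate when $H\ge\sqrt n$.* By Lemma 5, $b_*=\mathcal O(\Delta)$. Since $n\Delta^2/H\asymp(H/n)^{1/3}\to0$,
$$
\|\hat\Lambda_J\hat\Lambda_J^\top\|_F^2=\mathcal O(H\Delta^4)=o(H^2\Delta^2/n).
$$
By (S8) and Lemma 5, $\hat B$ differs from $\operatorname{diag}(\chi_j-\beta_jH\Delta/n)$ by a matrix of squared Frobenius norm $o(1+H^2\Delta^2/n)$. The $\beta_j$ are deterministic, so $\sum_j\beta_j\chi_j=\mathcal O(1)$. Thus
$$
\|\hat B\|_F^2=\{1+o(1)\}\Big\{\frac{2p}n+\frac{H^2\Delta^2}{n^2}\sum_j\beta_j^2\Big\},
$$
and (S10) gives (6).

*Step 4: posterior draws when $H\ge\sqrt n$.* Let $\bar W=\Sigma_0^{-1/2}W_J$. By Lemma 5, its entries are $\{1+o(1)\}\rho\sqrt{\alpha_{0j}g_l/n}\,\zeta_{jl}$. Bernstein's inequality and a union bound give $\|\bar w^{(l)}\|^2=\{1+o(1)\}\rho^2\bar\alpha g_l$.

Given the data and $\tilde\Sigma$, the entries of $\bar W$ are independent centred Gaussians with variance $\mathcal O(\Delta/n)$. Taking conditional expectations, the off-diagonal part of $\bar W^\top\bar W$ and the diagonal part of $\bar W\bar W^\top$ both have squared Frobenius norm $\mathcal O(H^2\Delta^2/n)=o(H\Delta^2)$. Since $\|\bar W\bar W^\top\|_F=\|\bar W^\top\bar W\|_F$, Lemma 4 shows that the off-diagonal part $\Xi$ of $\bar W\bar W^\top$ satisfies
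$$
\|\Xi\|_F^2=\rho^4\bar\alpha^2\sum_{l\in J}g_l^2+o(H\Delta^2)=\{\tfrac8{35}+o(1)\}\rho^4\bar\alpha^2H\Delta^2 .
$$
The remaining contributions satisfy
$$
\sum_jt_j^2=\mathcal O(H^2\Delta^2/n),\qquad \|\hat\Lambda_JW_J^\top\|_F^2=\mathcal O(H\Delta^3),\qquad \|\hat\Lambda_J\hat\Lambda_J^\top\|_F^2=\mathcal O(H\Delta^4).
$$
Hence $\tilde B$ differs from $\operatorname{diag}(\chi_j+\chi_j')+\Xi$ by a matrix of squared Frobenius norm $o(1+H\Delta^2)$. These two summands are orthogonal, so (S7) and (S10) give (7). ∎

**Proof of Theorem 3.** From (2),
$$
\hat\theta_{jj}=S_{jj}-2\sum_{l\le H}b_{jl}(1-b_{jl})z_{jl}^2+\mathcal O(1/n).\tag{S12}
$$
By (S6), this equals $S_{jj}-\{2+o(1)\}t_j+\mathcal O(1/n)$. Since $nS_{jj}/\theta_{0jj}\sim\chi_n^2$, Lemma 5 proves (8) for $j=j'$.

For $j\ne j'$, (S6) and the Cauchy–Schwarz inequality give
$$
\hat\theta_{jj'}=y^{(j)\top}Py^{(j')}/n+\mathcal O\big(1/n+b_*\max_it_i\big).
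$$
The remainder is $o(n^{-1/2})$ under (S11). When $H\ge\sqrt n$ it is $\mathcal O\{1/n+(H/n)^{7/3}\}$, which is $o(n^{-1/2})$ if $H=o(n^{11/14})$.

For the main term we follow the leave-two-out argument of Mauri and Dunson (2026). Let $P'$ be defined like $P$ after deleting columns $j$ and $j'$. The deletion changes $YY^\top$ by $\mathcal O(n)$ in norm, and its $k$-th eigengap has order $np$. The Davis–Kahan theorem gives $\|P-P'\|=\mathcal O(1/n)$, and then Lemma 3(a) gives $\|(I_n-P')M\|=\mathcal O(1)$. The pair $(P',M)$ is independent of $(e^{(j)},e^{(j')})$. By conditional second moments, the quantities $M^\top(I_n-P')e^{(j)}$, $M^\top(I_n-P')e^{(j')}$ and $e^{(j)\top}P'e^{(j')}$ are $\mathcal O(1)$. Therefore
$$
y^{(j)\top}Py^{(j')}=\sum_{i=1}^n(y_{ij}y_{ij'}-\epsilon_{ij}\epsilon_{ij'})+\mathcal O(1).
$$
The summands are independent, with mean $\theta_{0jj'}$, variance $\mathcal S_{jj'}^2\asymp1$ and bounded fourth moments. Lyapunov's theorem proves (8).

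For (9), write
$$
\tilde\theta_{jj'}-\hat\theta_{jj'}=\sum_{l\le H}(\hat\lambda_{jl}w_{j'l}+\hat\lambda_{j'l}w_{jl}+w_{jl}w_{j'l})+\mathbf 1(j=j')\,\delta_j^2\chi_j',
$$
and multiply by $\sqrt n$. The terms with $l\le k$, together with the last term, equal
$$
\rho\sum_{l\le k}(\sigma_{0j'}z_{jl}\zeta_{j'l}+\sigma_{0j}z_{j'l}\zeta_{jl})+\mathbf 1(j=j')\,\sigma_{0j}^2\sqrt n\,\chi_j'+o(1).
$$
Given the data, the sum is Gaussian and independent of $\sqrt n\,\chi_j'\Rightarrow N(0,2)$. By Lemma 3(d), the total variance is $\mathcal T_{jj'}^2+o(1)$.

For $l\in J$, condition on the data and $\tilde\Sigma$. The terms linear in $W$ are centred, with total variance $\mathcal O(b_*)=o(1)$. The term $\sqrt n\sum_{l\in J}w_{jl}w_{j'l}$ has variance $\mathcal O(Hb_*^2/n)=o(1)$ and mean
$$
\mathbf 1(j=j')\,\rho^2\tilde\sigma_j^2\,n^{-1/2}\sum_{l\in J}b_{jl}.
$$
This mean is $o(1)$ under (S11). For $H\ge\sqrt n$, Lemmas 4 and 5 give $\sum_{l\in J}b_{jl}=\{\frac25+o(1)\}\alpha_{0j}H\Delta$. This proves (9). ∎

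**Proof of Proposition 3.** (a) Lemma 4, applied with $H\vee\lceil\sqrt n\rceil$, gives $\mu_H\ge\mu_+-o(1)$. By Assumption 4, $\mu_+\ge1/\xi\ge(1+2c_1)\max_j\sigma_{0j}^2$ for some $c_1>0$ and all large $n$. The space $\operatorname{span}(v_1,\dots,v_H)\cap\ker\Lambda_0^\top$ has dimension at least $H-k$, and on it
$$
x^\top(Z_{1:H}Z_{1:H}^\top+\Gamma)x\ge(1+c_1)\,x^\top\Theta_0x .
$$
Thus at least $H-k$ eigenvalues $\ell_i$ of the estimator relative to $\Theta_0$ are at least $1+c_1$. The loss equals $\frac12\sum_i(\ell_i^{-1}-1+\log\ell_i)$, a sum of nonnegative terms, and the claim follows.

(b) The matrix $Y$ differs from a standard Gaussian matrix by a matrix of rank at most $k+1$. Hence $\mu_{k+2}\le(1+\sqrt{c_*})^2+o(1)$. By Lemma 3(c),
$$
\sigma^2+o(1)=\sum_{l>k}\mu_lv_{1l}^2\le\mu_{k+2}+g_{k+1}v_{1,k+1}^2 .
$$
So $g_{k+1}\asymp1$ and $z_{1,k+1}^2\asymp1$. Since $\alpha_1\asymp1$ by Lemma 3(d), $b_{1,k+1}$ stays away from $0$ and $1$. Now apply (S12). ∎

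**Proof of Proposition 4.** Under the modified rule,
$$
n\tau_j^2\psi_l^2=\frac{na_j\,g_l^2}{\hat\sigma_j^2\sum_mg_m^2}.
$$
By Lemma 3, $a_j\asymp\hat\sigma_j^2\asymp1$ and $\sum_mg_m^2\asymp p^2$. The displayed quantity therefore has order $n$ for $l\le k$ and is $\mathcal O(1/n)$ for $l\in J$. Hence $b_*$ and $t_j$ are $\mathcal O(1/n)$, and (S6) and (S11) hold. The quantity is still a product of a row factor and a column factor, so Lemma 1(c) applies. Beyond Assumptions 1–3, nothing else was used in Steps 1 and 2 of the proof of Theorem 2, or in the proof of Theorem 3 under (S11). ∎

### A.2 Auxiliary lemmas

The first lemma bounds the effect of entrywise shrinkage on the spectral norm. Integral representations such as the one in part (b) are a standard tool for entrywise products; see Bhatia and Parthasarathy (2000).

**Lemma 1.** *Let $\alpha_j,g_l>0$, $b_{jl}=\alpha_jg_l/(1+\alpha_jg_l)$ and $K=\max_{j,l}\alpha_jg_l$. For any matrix $X=(x_{jl})$:*

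*(a) if all $g_l\in[\bar g/2,\bar g]$ for some $\bar g$, then $\|((1-b_{jl})x_{jl})\|\le2\|X\|$;*

*(b) $\|(b_{jl}x_{jl})\|\le C\log\log(16+K)\,\|X\|$;*

*(c) if $K\le1/2$, then $\|(b_{jl}x_{jl})\|\le2K\|X\|$.*

*Proof.* Multiplying $x_{jl}$ by $f_jf_l'$ multiplies the norm by at most $\max_j|f_j|\max_l|f_l'|$. Part (a) follows from
$$
\frac1{1+\alpha_jg_l}=\frac1{1+\alpha_j\bar g}\sum_{r\ge0}\Big(\frac{\alpha_j\bar g}{1+\alpha_j\bar g}\Big)^r\Big(1-\frac{g_l}{\bar g}\Big)^r,
$$
and part (c) from $b_{jl}=-\sum_{r\ge1}(-\alpha_jg_l)^r$. For (b), Mellin inversion gives, for $x>0$ and $0<\epsilon<1$,
$$
\frac x{1+x}=\frac12\int_{\mathbb R}\frac{x^{\epsilon+iu}}{\sin\{\pi(\epsilon+iu)\}}\,du .
$$
For $\epsilon\le1/2$, the denominator has modulus at least $\max(2\epsilon,|\sinh\pi u|)$. The norm is therefore at most $CK^\epsilon\log(1/\epsilon)\|X\|$. Take $\epsilon=1/\log(16+K)$. ∎

**Lemma 2.** *Suppose Assumption 1 holds, and let $D_j=\max_{0\le r<n\wedge p}\{c_0r/2-n\sum_{l\le r}z_{jl}^2\}\ge0$. Then $\mathbb ED_j\le C$, and for every $H<n\wedge p$,*
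$$
na_j\ge\frac{c_0}2\sum_{l\le H}\frac{g_l}{\mu_l}-D_j .
$$

*Proof.* Let $P_r$ and $P_r'$ project onto the $r$ leading eigenvectors of $YY^\top$ and $Y_{-j}Y_{-j}^\top$. Ky Fan's maximum principle gives
$$
\operatorname{tr}\{(P_r-P_r')YY^\top\}\ge0\ge\operatorname{tr}\{(P_r-P_r')Y_{-j}Y_{-j}^\top\}.
$$
Subtracting, $n\sum_{l\le r}z_{jl}^2=\|P_ry^{(j)}\|^2\ge\|P_r'y^{(j)}\|^2$. Given $Y_{-j}$, the vector $y^{(j)}$ is Gaussian with covariance $I_n/(\Theta_0^{-1})_{jj}\succeq c_0I_n$. Hence $\|P_r'y^{(j)}\|^2$ stochastically dominates $c_0\chi_r^2$. Using $\Pr(\chi_r^2\le r-u)\le e^{-u^2/(4r)}$, we obtain
$$
\Pr(D_j>c_0x)\le\sum_{r\ge1}e^{-r/16-x/4}\qquad(x\ge0),
$$
so $\mathbb ED_j\le C$.

The weights $f_l=1-\mu_{H+1}/\mu_l$ are nonincreasing and lie in $[0,1]$, with $f_{H+1}=0$. Summation by parts gives $na_j=\sum_{r\le H}(f_r-f_{r+1})\,n\sum_{l\le r}z_{jl}^2$, which implies the second claim. ∎

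**Lemma 3.** *Suppose Assumptions 1–3 hold, $H\le n/2$ and $H<p$. Then:*

*(a) $\mu_1\asymp\mu_k\asymp p$, $\mu_{k+1}=\mathcal O(1)$ and $\|(I_n-P)M\|=\mathcal O(1)$.*

*(b) $\|Z_{1:k}-\Lambda_0K-n^{-1/2}\Sigma_0^{1/2}N_0O\|_F=o(1)$, where $N_0$ is a standard Gaussian $p\times k$ matrix and the $k\times k$ matrices $K,O$ satisfy $KK^\top\to I_k$ and $O^\top O\to I_k$.*

*(c) $\sum_j\big(\sum_{l>k}z_{jl}^2-\|e^{(j)}\|^2/n\big)^2=o(1)$.*

*(d) $\sum_{l\le k}z_{jl}^2=\|\lambda_{0j}\|^2+o(1)$ and $a_j=\|\lambda_{0j}\|^2+\sum_{l\in J}g_lv_{jl}^2+o(1)$. Moreover $a_j\asymp\hat\sigma_j^2\asymp\alpha_j\asymp1$, and under (4), $1-b_{jl}=\mathcal O(1/n)$ for $l\le k$.*

*Proof.* We have $M^\top M/n\to I_k$ and $\|E\|=\mathcal O(\sqrt n)$, so Weyl's inequality gives the eigenvalue bounds. Also
$$
\|(I_n-P)M\Lambda_0^\top\|\le\|(I_n-P)Y\|+\|E\|\le2\|E\|.
$$
Dividing by $s_k(\Lambda_0)$ proves (a).

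Let $U=(u_1,\dots,u_k)$, $U_0=M(M^\top M)^{-1/2}$ and $P_0=U_0U_0^\top$. By (a), $\|P-P_0\|=\|(I_n-P)U_0\|=\mathcal O(n^{-1/2})$. Since $Z_{1:k}=Y^\top U/\sqrt n$, part (b) holds with
$$
K=M^\top U/\sqrt n,\qquad O=U_0^\top U,\qquad N_0=\Sigma_0^{-1/2}E^\top U_0 .
$$
The remainder is $E^\top(I_n-P_0)U/\sqrt n$, whose norm is $\mathcal O(n^{-1/2})$.

Next, $\|Pe^{(j)}\|\le\|P_0e^{(j)}\|+\|P-P_0\|\|e^{(j)}\|=\mathcal O(\sqrt{\log n})$, and
$$
n\sum_{l>k}z_{jl}^2-\|e^{(j)}\|^2=-\|Pe^{(j)}\|^2+2e^{(j)\top}(I_n-P)M\lambda_{0j}+\|(I_n-P)M\lambda_{0j}\|^2 .
$$
The first and last terms on the right are $\mathcal O(\log n)$. The squares of the middle terms sum to at most $C\|E^\top(I_n-P)M\|_F^2=\mathcal O(n)$. This proves (c).

The $j$-th row of $Z_{1:k}$ is $K^\top\lambda_{0j}+U^\top e^{(j)}/\sqrt n$, and $g_l/\mu_l\to1$ for $l\le k$. This gives the two expansions in (d). Since $0\le\sum_{l\in J}g_lv_{jl}^2\le\mu_{k+1}$, we get $a_j\asymp1$ and $G=\sum_ja_j\asymp p$. Finally, $c_\sigma\le\hat\sigma_j^2\le c_\sigma\vee2S_{jj}$, and (5) gives the remaining claims. ∎

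The next lemma rests on the local law of Bao et al. (2015, Theorem 3.2), which we use in the following form. For $\operatorname{Im}z>0$, let $m(z)$ be the unique solution in the upper half-plane of
$$
z=f(m):=-\frac1m+\frac1n\sum_j\frac{\sigma_{0j}^2}{1+\sigma_{0j}^2m}.
$$
Under Assumptions 1–4 there is $c_1>0$ such that, for every $\epsilon>0$, with probability tending to one,
$$
\Big|\frac{\|E\|^2}n-\mu_+\Big|\le n^{\epsilon-2/3},\qquad
\Big|\frac1n\operatorname{tr}\Big(\frac{EE^\top}n-z\Big)^{-1}-m(z)\Big|\le\frac{n^\epsilon}{n\operatorname{Im}z},\tag{S13}
$$
for $|\operatorname{Re}z-\mu_+|\le c_1$ and $n^{\epsilon-1}\le\operatorname{Im}z\le1$. The Schur complement method used below is standard in that literature.

**Lemma 4.** *Suppose Assumptions 1–4 hold and $\sqrt n\le H=o(n)$. Let $q_j=\sigma_{0j}^2(1+h_j)^2/\mu_+$ and $(m_0,m_1,m_2)=(1,2/5,8/35)$. Then $\mu_{k+1}=\mu_++o(\Delta)$, $\mu_{H+1}=\mu_+-\Delta+o(\Delta)$, and for $r=0,1,2$,*
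$$
\sum_{l\in J}g_l^rv_{jl}^2=\{m_r+o(1)\}\frac{q_jH\Delta^r}n,\qquad \sum_{l\in J}g_l^r=\{m_r+o(1)\}H\Delta^r .
$$

*Proof.* Fix $\omega$ with $\operatorname{Im}\omega>0$, and put $z=\mu_++\Delta\omega$. Square roots are taken in the upper half-plane. We have $\xi\asymp1$, and by Assumption 4 the function $f$ is analytic and uniformly bounded on a disc of fixed radius around $-\xi$. The definitions of $\xi,\mu_+,\gamma$ give
$$
f(-\xi+u)=\mu_++\gamma^3u^2+\mathcal O(|u|^3).
$$
By Rouché's theorem and the uniqueness of $m(z)$,
$$
m(z)=-\xi+\gamma^{-3/2}\sqrt{\Delta\omega}+o(\sqrt\Delta).\tag{S14}
$$

Let $R_j=(Y_{-j}Y_{-j}^\top/n-z)^{-1}$. The matrix $Y_{-j}Y_{-j}^\top-EE^\top$ has rank at most $2k+1$, so $\operatorname{tr}R_j$ differs from the trace in (S13) by at most $(2k+1)/\operatorname{Im}z$. Since $n\Delta^{3/2}\asymp H\ge\sqrt n$, we obtain
$$
\frac{\operatorname{tr}R_j}n=m(z)+o(\sqrt\Delta),\qquad
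\frac{\|R_j\|_F^2}{n^2}=\frac{\operatorname{Im}\operatorname{tr}R_j}{n^2\operatorname{Im}z}=\mathcal O(\Delta/H).
$$

By Woodbury's identity and Assumption 3, all entries of $\Theta_0^{-1}-\Sigma_0^{-1}$ are $\mathcal O(1/p)$. Gaussian conditioning therefore gives $y^{(j)}=Y_{-j}d_j+\varsigma_j\zeta$, where $\zeta\sim N_n(0,I_n)$ is independent of $Y_{-j}$, and
$$
\|d_j\|^2=\mathcal O(1/p),\qquad \varsigma_j^2=\sigma_{0j}^2+\mathcal O(1/p).
$$
Since $\sup_{x\ge0}x/|x-z|=\mathcal O(1/\Delta)$, both $|d_j^\top Y_{-j}^\top R_jY_{-j}d_j|/n$ and $\|R_jY_{-j}d_j\|/n$ are $\mathcal O\{1/(n\Delta)\}$. Apply the Gaussian tail bound and the Hanson–Wright inequality to $\zeta$, conditionally on $Y_{-j}$, and take a union bound over $j$. This gives
$$
\frac{y^{(j)\top}R_jy^{(j)}}n=\varsigma_j^2\frac{\operatorname{tr}R_j}n+\mathcal O\Big\{\Big(\sqrt{\frac\Delta H}+\frac1{n\Delta}\Big)\log n\Big\}=\sigma_{0j}^2m(z)+o(\sqrt\Delta).
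$$
The Schur complement formula and (S14) now yield
$$
\{(S-z)^{-1}\}_{jj}=-\frac1{z\{1+y^{(j)\top}R_jy^{(j)}/n\}}=-\frac{1+h_j}{\mu_+}+q_j\gamma^{-3/2}\sqrt{\Delta\omega}+o(\sqrt\Delta).
$$

Put $x_l=(\mu_l-\mu_+)/\Delta$. Let $\mathfrak m_j$ be the measure with mass $nv_{jl}^2/(Hq_j)$ at $x_l$, where $l$ runs over all $p$ eigenpairs of $S$. Taking imaginary parts above,
$$
\max_j\Big|\int\operatorname{Im}\frac1{x-\omega}\,\mathfrak m_j(dx)-\frac{3\pi}2\operatorname{Im}\sqrt\omega\Big|=o(1).
$$
Every subsequence has a further subsequence along which this holds almost surely on a countable dense set of $\omega$ containing $i$. Along it, for any indices $j_n$, the measures $(1+x^2)^{-1}\mathfrak m_{j_n}$ have bounded mass. Each of their weak limit points on $\mathbb R\cup\{\infty\}$ represents the positive harmonic function $\frac{3\pi}2\operatorname{Im}\sqrt\omega$. By uniqueness of the Herglotz representation and Stieltjes inversion,
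$$
\mathfrak m_{j_n}(dx)\to\tfrac32\sqrt{(-x)_+}\,dx\quad\text{vaguely}.
$$
Integrals of continuous functions over bounded intervals therefore converge in probability, uniformly in $j$.

Since $\sum_jq_j=(\xi\mu_+)^{-1}\sum_j(h_j+h_j^2)=n$, the same limit holds for $\sum_jq_j\mathfrak m_j/n$, which has mass $1/H$ at each $x_l$. Moreover $x_k\to\infty$. Also $x_{k+1}\le o(1)$, by $\mu_{k+1}\le\|E\|^2/n$ and (S13). Thus $\#\{l>k:x_l\ge-a\}/H\to a^{3/2}$ for every $a>0$, which gives $x_{k+1}\to0$ and $x_{H+1}\to-1$.

Finally, $g_l=\Delta(x_l-x_{H+1})$ and $\frac32\int_0^1(1-u)^r\sqrt u\,du=m_r$. This proves the first formula, and summing over $j$ proves the second. ∎

**Lemma 5.** *Suppose Assumptions 1–4 hold and $H=o(n)$. If $H<\sqrt n$, then $b_*=\mathcal O(n^{-1/3})$ and $t_j=\mathcal O(n^{-5/6})$. If $H\ge\sqrt n$, then $b_*=\mathcal O(\Delta)$ and*
$$
b_{jl}=\{1+o(1)\}\alpha_{0j}g_l\quad(l\in J),\qquad 2t_j=\{1+o(1)\}\sigma_{0j}^2\beta_jH\Delta/n .
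$$

*Proof.* If $H<\sqrt n$, apply Lemma 4 with $H'=\lceil\sqrt n\rceil$. For $l\in J$ it gives $g_l\le\mu_{k+1}-\mu_{H'+1}=\mathcal O(n^{-1/3})$, and also $\sum_{l\in J}z_{jl}^2=\mathcal O(n^{-1/2})$. The claims follow because $b_{jl}\le\alpha_jg_l$ and $\alpha_j=\mathcal O(1)$.

If $H\ge\sqrt n$, Lemma 4 gives $g_l=\mathcal O(\Delta)$ and $\mu_l=\mu_++o(1)$ for $l\in J$, together with $\sum_{l\in J}z_{jl}^2=o(1)$. By Lemma 3(c) and (d),
$$
\hat\sigma_j^2=(\sigma_{0j}^2\vee c_\sigma)+o(1),\qquad a_j=\|\lambda_{0j}\|^2+o(1),\qquad G=\operatorname{tr}L_0+o(p).
$$
Hence $\alpha_j=\alpha_{0j}+o(1)$, which gives the formula for $b_{jl}$. Lemma 4 with $r=1$ then gives $t_j=\{\frac25+o(1)\}\alpha_{0j}\mu_+q_jH\Delta/n$, as claimed. ∎

**Lemma 6.** *Suppose Assumptions 1–3 hold. Let $\Theta=AA^\top+\Gamma$, where $\Gamma$ is symmetric and $A=\Lambda_0K+F\in\mathbb R^{p\times k}$. Assume that*
$$
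KK^\top\to I_k,\qquad \|F\|_F=\mathcal O(1),\qquad \|\Lambda_0^\top\Sigma_0^{-1}F\|=o(\sqrt p),\qquad \|\Gamma-\Sigma_0\|=o(1).
$$
*Then*
$$
\mathrm{KL}(\Theta_0,\Theta)=\tfrac12\|\Sigma_0^{-1/2}F\|_F^2+\{\tfrac14+o(1)\}\|\Sigma_0^{-1/2}\Gamma\Sigma_0^{-1/2}-I_p\|_F^2+o(1).
$$

*Proof.* The matrix $\Omega=I_k+A^\top\Gamma^{-1}A$ equals $K^\top\Lambda_0^\top\Sigma_0^{-1}\Lambda_0K+o(p)$, so its eigenvalues have order $p$. The determinant lemma gives
$$
\log\det(\Theta^{-1}\Theta_0)=\log\det(\Gamma^{-1}\Sigma_0)+o(1).
$$
By Woodbury's identity, $\Theta^{-1}=\Gamma^{-1}-\Gamma^{-1}A\Omega^{-1}A^\top\Gamma^{-1}$. It follows that
$$
\operatorname{tr}(\Theta^{-1}\Sigma_0)=\operatorname{tr}(\Gamma^{-1}\Sigma_0)-k+o(1),\qquad A^\top\Theta^{-1}A=I_k-\Omega^{-1},\qquad \|\Theta^{-1}A\|=\mathcal O(p^{-1/2}).
$$
Since $\|A^\top\Gamma^{-1}F\|=o(\sqrt p)$, we also have $F^\top\Theta^{-1}F=F^\top\Sigma_0^{-1}F+o(1)$. Substituting $\Lambda_0=(A-F)K^{-1}$ gives
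$$
\operatorname{tr}(\Theta^{-1}L_0)=k+\|\Sigma_0^{-1/2}F\|_F^2+o(1).
$$
Adding these terms, $\mathrm{KL}(\Theta_0,\Theta)=\frac12\|\Sigma_0^{-1/2}F\|_F^2+\mathrm{KL}(\Sigma_0,\Gamma)+o(1)$. To finish, apply the expansion $(1+x)^{-1}-1+\log(1+x)=x^2/2+\mathcal O(|x|^3)$ to the eigenvalues of $\Sigma_0^{-1/2}\Gamma\Sigma_0^{-1/2}-I_p$, which are uniformly $o(1)$. ∎
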